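# Stable Orthogonal Factors of a Sparse Matrix at Nearly the Density of the Product Form of the Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some pivot sequence, chosen with no regard to stability, gives a matrix $B$ of order $m$ a product form of the inverse with $\eta$ structural nonzeros. It is shown that a permutation of $B$ has an orthogonal ($LQ$) factorization, with $L$ held implicitly, which occupies $O(\eta\log m)$ locations and solves equations in $O(\eta\log m)$ operations. In the standard model of floating-point arithmetic the method is backward stable for all values of the nonzeros. It also modifies given triangular factors with $N$ nonzeros: for $t\le m$, the $t$th column replacement or rank-one change, and each subsequent solve, takes $O(N+mt\log m)$ operations. The backward error is small relative to the norms of the factors and of the changes, and involves no condition number. Finally, it is shown that if an orthogonal factor in product form could always be made nearly as sparse as the $LU$ factors, then the exponent of matrix multiplication would be 2.

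## 1. Introduction

A nonsingular matrix $B$ of order $m$ can be written $B=LQ$, with $L$ lower triangular and $Q$ orthogonal. Diagonal scaling turns this into the $LDV$ factorization of Gill, Murray and Saunders (1975). Unlike Gaussian elimination, the factorization needs no numerical pivoting. Its drawback is that $L$ is a Cholesky factor of $BB^T$, so that one full column of $B$ generally fills all of $L$.

Gill, Murray and Saunders held both factors in product form. On linear programming bases they observed a density little greater than that of the $LU$ factors. The observation was empirical, and they noted that their product form again needs pivoting for stability. This leaves two questions. How sparse can an orthogonal factorization of an unsymmetric matrix be guaranteed to be? Can it be that sparse, and be modified, while keeping the stability for which it was chosen?

We prove three results.

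(a) Any pivot sequence whose product form of the inverse has $\eta$ structural nonzeros yields a factorization with fewer than $\eta$ rotations and total storage $O(\eta\log m)$. If, in the $LU$ factors, each pivot has at most $w$ off-diagonal entries either in its row or in its column, there is also a factorization with storage $O(N+(w+1)m\log^2m)$, where $N$ counts the nonzeros of $B$. The data structures depend only on the pattern. Factorization and solution are backward stable, even if the given pivots are numerically zero (Section 3).

(b) After $t\le m$ rank-one changes to a sparse $LU$ factorization, updating and solving cost only a logarithmic factor more than the classical product-form update with full vectors. The backward error does not depend on the condition of the initial matrix or of any intermediate one; these may be singular (Section 4).

(c) If the $LU$ factors have $\varphi$ structural nonzeros, then $O(\varphi^{3/2}\log\varphi)$ rotations suffice. Some matrices need $\varphi^{\omega/2-o(1)}$ rotations in every row ordering, where $\omega$ is the exponent of matrix multiplication. Thus $\eta$ cannot be replaced by $\varphi$ in (a) unless $\omega=2$ (Section 5).

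Conventional sparse orthogonal factorization stores $L$ explicitly and is governed by the graph of $BB^T$; see George and Heath (1980) and Gilbert, Ng and Peyton (1997). Implicit factors are available for banded-plus-semiseparable matrices (Chandrasekaran and Gu (1993–2003 line of work, cited here as 2003); Chen and Olver (2026)). A general sparse triangular matrix with a full last column has neither a sparse $BB^T$ nor that rank structure. Goldfarb and Scheinberg (2004) study the product form for dense columns in interior methods.

Among updating methods, that of Bartels and Golub (1969) bounds its multipliers but permits fill-in, while that of Forrest and Tomlin (1972) limits fill-in but not the multipliers. The bordering method of Bisschop and Meeraus (1977) and the Sherman–Morrison formula depend on solves with the initial matrix. Govaerts (1991) and Hashemi and Nakatsukasa (2025, 2026) give corrected versions of these for rank one. The last paper leaves the stability of its method open.

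Our method is a recursive orthogonal reduction, as in Elmroth and Gustavson (2000), whose off-diagonal blocks are left unevaluated, as George (1974) proposed for block elimination. The essential points are that the intermediate values of a few columns suffice to apply these blocks, and that these values are independent of any columns added later. We use square roots, and we report no numerical experiments.

**1.1. Notation.** The $i$th row of $B$ is $b_i^T$, and $B(I,J)$ is the submatrix in rows $I$ and columns $J$. Unmarked norms are 2-norms, logarithms are to base 2, and $m\ge2$. All constants implied by $O(\cdot)$ are absolute.

An operation is a floating-point operation. We use the standard model of binary arithmetic with unit roundoff $u$, without overflow or underflow. Computed quantities carry a hat where the distinction matters. Entries in a sparsity pattern may take the value zero.

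## 2. Spikes and Rotations

Let $B$ be $m\times n$ with $m\le n$, and let $N$ be $n$ plus the number of entries in its pattern. For each column choose an index $s_j\le\min(j,m)$ such that $b_{ij}=0$ for $i<s_j$. Adapting the term of Hellerman and Rarick (1971), we call the positions $s_j\le i<j$ the *spike* of column $j$. Define
$$K_i=\{j:s_j\le i<j\},\qquad k_i=|K_i|,\qquad \sigma=\sum_{i=1}^m k_i,\qquad k=\max(1,k_1,\dots,k_m),$$
so that $K_0$ is empty. Nothing is assumed about the pattern below the diagonal. Our measure of cost is
$$S=N+(m+\sigma)\log m .$$

The usual reduction by plane rotations is
$$BG_1G_2\cdots G_m=[L\ \ 0].\tag{1}$$
Here $G_i$ is the product of rotations $R_{ij}$ in the planes $(i,j)$, $j\in K_i$, taken in order of increasing $j$. There are $\sigma$ rotations in all. We write $G=G_1\cdots G_m=Q^T$.

For an interval of rows $I=[a,b]$ put $G_I=G_a\cdots G_b$, $\sigma_I=\sum_{i\in I}k_i$ and $J_I=\{j:s_j\in I\}$. The matrix $G_I$ acts only on the coordinates
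$$C_I=\{j\ge a:s_j\le b\}=K_{a-1}\cup J_I=I\cup K_b,$$
and we identify it with its restriction to them. Both unions are disjoint. Let
$$W_I=(BG_1\cdots G_{a-1})(I,K_{a-1}).$$
The columns in $J_I$ are untouched by $G_1,\dots,G_{a-1}$, so at this stage they are still columns of $B$.

Split $I$ into $I'=[a,c]$ and $I''=[c+1,b]$, and define
$$Y_I=[\,W_I(I'',K_{a-1})\ \ \ B(I'',J_{I'})\,],$$
with columns indexed by $C_{I'}$. Rotations after $G_c$ do not touch the columns in $I'$. Hence
$$W_{I'}=W_I(I',K_{a-1}),\qquad Y_IG_{I'}=[\,(BG)(I'',I')\ \ \ W_{I''}\,].\tag{2}$$
These identities hold for any rotations in the stated planes. When (1) holds, they let us multiply by $L(I'',I')$ without forming it.

## 3. Computing the Factorization of an $m\times n$ Matrix $B$

We split $[1,m]$ recursively into single rows. For an interval $I$ with $|I|\ge2$, consider the points $c$ which leave at least $|I|/4$ rows in each part. Choose the first of them at which $k_c$ is least. There are at least $\lfloor |I|/2\rfloor\ge|I|/3$ candidates, and so
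$$|I''|\,k_c\le3\sigma_I.\tag{3}$$
Each row belongs to at most $h=1+\log_{4/3}m$ of the resulting intervals.

To *factorize* $I$, given $W_I$:

(i) if $I=\{i\}$, generate the rotations of $G_i$ which reduce the row $[W_I\ \ B(i,J_I)]$ to $l_{ii}e_i^T$, store them and $l_{ii}$, and return;

(ii) factorize $I'$, using the leading rows of $W_I$ as $W_{I'}$;

(iii) for each $j\in K_c$ compute $g_j=G_{I'}e_j$, and store $Y_Ig_j$ as column $j$ of $W_{I''}$;

(iv) factorize $I''$.

The process starts with $I=[1,m]$, for which $W_I$ is empty. In step (iii) the rotations are applied to a unit vector and never to $Y_I$, so that $Y_I$ suffers no fill-in.

To *solve* $L(I,I)y_I=f_I$:

(i) if $I=\{i\}$, set $y_i=f_i/l_{ii}$ and return;

(ii) solve on $I'$;

(iii) subtract $Y_I\left(G_{I'}\begin{bmatrix}y_{I'}\\0\end{bmatrix}\right)$ from $f_{I''}$;

(iv) solve on $I''$.

For $L^Ty=f$ we solve first on $I''$, subtract the components $I'$ of $G_{I'}^T(Y_I^Ty_{I''})$ from $f_{I'}$, and then solve on $I'$. All three procedures are correct by (2).

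**THEOREM 1 (WORK AND STORAGE).** *The factorization occupies $O(S)$ locations and is computed in $O(kS)$ operations. A solve with $L$ or $L^T$, or a product with $Q$ or $Q^T$, takes $O(S)$ operations.*

*Proof.* Apart from $B$, the rotations and the diagonal, only the matrices $W_{I''}$ are stored. By (3) they have at most $3\sum_I\sigma_I\le3h\sigma$ entries.

An entry $b_{ij}$ belongs to $Y_I$ only if the split of $I$ separates $s_j$ from $i$. This happens for at most one $I$. A stored matrix $W$ is shared by a chain of intervals with a common left end, and each of its rows lies in the right part of at most one of them. Thus all the $Y_I$ together have at most $N+3h\sigma$ entries.

One application of $G_{I'}$ costs $O(|I'|+\sigma_{I'})$. Applying every $G_{I'}$ and every $Y_I$ once therefore costs $O(S)$. A solve does this once, and the factorization does it at most $k$ times. Generating or applying all the rotations costs $O(n+\sigma)$. □

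**3.1. Stability.** With each computed rotation we associate the exact rotation determined by the two computed numbers from which it was generated. From now on $G_i$, $G_I$, $G$ and $Q$ are built from these exact rotations. Let
$$\delta=n\,k^{1/2}(\log m)^{3/2}u .$$
Call a matrix *negligible* if, for every $i$, its $i$th row has norm $O(\delta)\|b_i\|$.

**THEOREM 2 (BACKWARD STABILITY).** *Suppose that $\delta$ is less than a suitable absolute constant.*

(a) *There is a lower-triangular $L$, having the computed diagonal, such that $B+E=[L\ \ 0]Q$ with $E$ negligible.*

(b) *If no $l_{ii}$ is zero, each computed solution of $Ly=f$ or $L^Ty=f$ is exact for a lower-triangular matrix $L+\Delta L$ with $\Delta L$ negligible.*

(c) *If also $m=n$, each computed solution of $Bx=f$ or $B^Tx=f$ is exact for a matrix $B+\Delta B$ with $\Delta B$ negligible.*

In particular, a zero $l_{ii}$ can occur only if a negligible perturbation makes $B$ rank deficient.

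*Proof.* Define $W_I$ and $Y_I$ exactly from $B$ and the $G_i$. Their rows with index $i$ have norm at most $\|b_i\|$.

Suppose that row $i\in I''$ of $\hat W_I$ has error $\epsilon\|b_i\|$ in norm. The same holds for $\hat Y_I$. This error is multiplied by the orthonormal columns $g_j$, and so does not grow. By Lemma A1 and the usual bound for inner products, each of the $k_c$ entries of row $i$ of $\hat W_{I''}$ receives a further error $O(nu)(1+\epsilon)\|b_i\|$. Passing to $I'$ introduces no error. A row takes part in at most $h$ such steps. Hence row $i$ of every $\hat W_I$ and $\hat Y_I$ has error
$$O(\epsilon_0)\|b_i\|,\qquad \epsilon_0=hk^{1/2}nu.\tag{4}$$

By (4) and Lemma A1, the part of row $i$ of $BG_1\cdots G_i$ in columns $j\ge i$ differs from $l_{ii}e_i^T$ by $O(\epsilon_0)\|b_i\|$. Later rotations only mix columns $j>i$. Let $L$ consist of the strictly lower triangle of $BG$ and the computed diagonal. This proves (a).

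In the solution of $Ly=f$, the quantity subtracted from $f_i$ at the interval $I$ is, by (2), (4) and Lemma A1,
$$L(i,I')\hat y_{I'}+O(\epsilon_0)\|b_i\|\,\|\hat y_{I'}\|.$$
It is therefore exact for a perturbation of $L(i,I')$ of norm $O(\epsilon_0)\|b_i\|$.

In the solution of $L^Ty=f$, the vector subtracted at $I$ is $L(I'',I')^T\hat y_{I''}+e$, where
$$\|e\|=O(\epsilon_0)\,\xi,\qquad \xi=\sum_{i\in I''}\|b_i\|\,|\hat y_i|.$$
If $\xi\ne0$, this vector is exact when $\operatorname{sign}(\hat y_i)\|b_i\|e^T/\xi$ is added to $L(i,I')$ for each $i\in I''$. If $\xi=0$, no perturbation is needed.

In both cases the strictly lower part of row $i$ is divided among at most $h$ disjoint intervals $I'$. The perturbations in that row thus have total norm $O(h^{1/2}\epsilon_0)\|b_i\|=O(\delta)\|b_i\|$. Each component of $\hat y$ also involves at most $h$ rounded subtractions and one division. Dividing its equation by the rounding factors which multiply the component of $f$ converts these errors into relative changes $O(hu)$ in the coefficients. This proves (b).

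For (c), the computed product $G\hat y$ equals $G(I+\Phi)\hat y$ with $\|\Phi\|=O(nu)$. We may take $B+\Delta B=(L+\Delta L)(I+\Phi)^{-1}Q$. For the transposed system the computed $Qf$ equals $(I+\Phi)^TQf$ for such a $\Phi$, and the same formula applies. □

**3.2. Sparseness.** Now let $B$ be square. Choose any pivot sequence in its pattern, and permute the pivots to the diagonal in their given order. Form the directed graph with an edge $i\to j$ for each off-diagonal position $(i,j)$ in the pattern.

Position $(i,j)$, $i\ne j$, belongs to the pattern of the $LU$ factors if there is a path from $i$ to $j$ whose interior vertices are less than $\min(i,j)$ (Rose and Tarjan (1978)). Let $\varphi$ count these positions and the diagonal. Let $w_v$ be the smaller of the numbers of off-diagonal positions in column $v$ of the lower factor and in row $v$ of the upper factor. Put $w=\max_v w_v$.

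The product form of the inverse stores the pivot columns of Gauss–Jordan elimination; see Brayton, Gustavson and Willoughby (1970). Its $j$th column has a structural nonzero in position $i$ if $i=j$, or if there is a path from $i$ to $j$ whose interior vertices are less than $j$. Let $\eta$ count these positions.

**THEOREM 3 (DENSITY).** *For every pattern and pivot sequence, each of the following bounds is attained by some permutation of the rows and columns, which can be found from the pattern in polynomial time:*

(a) $\sigma\le\eta-m$, *and hence* $S=O(\eta\log m)$;

(b) $k\le(w+1)\log m$, *and hence* $S=O(N+(w+1)m\log^2m)$;

(c) $\sigma=O(m\varphi^{1/2}\log m)$.

*Proof.* Suppose that a rule assigns a nonempty subset $Z(C)$ to each strongly connected set $C$ with $|C|\ge2$. Order a set of vertices as follows. List its strong components so that every edge between components goes from a later one to an earlier one. Within each component $C$ with $|C|\ge2$, order $C\setminus Z(C)$ recursively and put $Z(C)$ last. Use this order for both rows and columns.

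Let $i\to j$ be an edge with $i$ placed before $j$, and consider the last recursive call containing both vertices. They lie in the same component $C$, and at least one is in $Z(C)$. Since $i$ comes first, $j\in Z(C)$. Thus only the columns in the sets $Z(C)$ need spikes, and each such spike lies within the rows of its component $C$.

For (a), let $Z(C)=\{j\}$, where $j$ is the largest vertex of $C$ in the original numbering. Every other vertex of $C$ has a path to $j$ through smaller vertices. The length of the spike is therefore at most the number of off-diagonal positions in column $j$ of the product form. Summing gives $\sigma\le\eta-m$. Also $N\le2\eta$.

For (b), take $Z(C)$ from Lemma A2. It has at most $w+1$ vertices, and its removal leaves components of size at most $|C|/2$. A row lies in at most $\log m$ of the sets $C$, so at most $(w+1)\log m$ spikes cross it.

For (c), at most $\varphi^{1/2}$ vertices have $w_v>\varphi^{1/2}$. Put them last and apply (b) to the remaining graph, in which no $w_v$ has increased. This gives $k=O(\varphi^{1/2}\log m)$. □

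The ordering in (a) is the bordered block triangular ordering associated with the elimination tree of Eisenstat and Liu (2005). The halving argument in (b) is familiar from bounds on cycle rank; see Gruber (2012). Combined with Theorems 1 and 2, part (b) solves an unsymmetric system backward stably in
$$O\big((w+1)N\log m+(w+1)^2m\log^3m\big)$$
operations, with pivots chosen for sparsity alone. In case (a) the factorization takes $O(k\eta\log m)$ operations; we do not claim that this always matches the work of elimination.

## 4. Adding and Replacing Columns of $B$

**THEOREM 4 (ADDING A COLUMN).** *Let $\bar B=[B\ \ a]$ and $s_{n+1}=1$. The factorization of $\bar B$ is obtained from that of $B$ in $O(S)$ operations, by storing $O(m\log m)$ further numbers and overwriting the diagonal of $L$. The result is identical, rounding errors included, to that of factorizing $\bar B$ afresh.*

*Proof.* Each $k_i$ with $i\ge1$ increases by one, so the intervals are unchanged. We show by induction on the order of execution that a fresh factorization reproduces all the old rotations and all the old columns of the matrices $W$.

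At a single row $i$ the old rotations are generated first, from the old data. They are followed by one new rotation, so that $\bar G_i=G_iR_{i,n+1}$. The new rotation is determined by the old $l_{ii}$ and the current entry in column $n+1$.

Now consider $\bar G_{I'}e_j$ with $j\in K_c$ and $j\le n$. Its factors are applied in order of decreasing $i$. When $R_{i,n+1}$ is applied, component $i$ has not yet been touched and is zero. By induction, component $n+1$ is zero too. The new rotations therefore have no effect, and $\hat g_j$ merely acquires a zero component. Hence column $j$ of $\hat W_{I''}$ is unchanged.

It remains to compute one rotation for each row and one new column for each $W_{I''}$. These columns have at most $hm$ entries, and the work is $O(S)$ as in Theorem 1. □

For example, let $B=[L_0\ \ a_1\cdots a_t]$ with $t\ge1$, where $L_0$ is lower triangular with $N_0$ nonzeros and may be singular. We obtain an implicit Cholesky factor of $L_0L_0^T+\sum_r a_ra_r^T$ at a cost of $O(N_0+mt\log m)$ for the $t$th update.

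The same factors solve the least squares problem $\min\|B^Tx-f\|$, which has $t$ dense rows. If no $l_{ii}$ vanishes, Theorem 2 and Lemma A1 show that the computed solution is exact for the matrix $[L+\Delta L\ \ 0]Q$ and a right-hand side within $O(nu)\|f\|$ of $f$.

We now allow general changes of rank one. Let
$$B_t=TU+\sum_{r=1}^t a_rv_r^T,\qquad 1\le t\le m,$$
where $T$ is any $m\times m$ matrix with spike parameters $\sigma$ and $k$, $U\neq 0$ is upper triangular, and $v_r\ne0$. Let $N$ now be $m$ plus the number of entries in $T$ and $U$. For an $LU$ factorization, $T$ is lower triangular and $\sigma=0$. For a matrix ordered by Theorem 3, we take $U=I$. Define
$$S_t=N+(\sigma+mt)\log m,\qquad \delta_t=(k+t)(m\log m)^{3/2}u,$$
$$\Lambda_t=\|T\|_F\|U\|_F+\sum_{r=1}^t\|a_r\|\,\|v_r\|.$$

**THEOREM 5 (RANK-ONE MODIFICATIONS).** *Let the pairs $a_r,v_r$ be supplied one at a time. After $O(kS_1)$ initial operations, the $t$th modification takes $O(S_t)$ operations and $O(m\log m)$ further locations. A solve with $B_t$ or $B_t^T$ then takes $O(S_t)$ operations.*

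*If $\delta_t$ is less than a suitable absolute constant, each computed solution is exact for a matrix $B_t+\Delta B$ with*
$$\|\Delta B\|=O(\delta_t)\Lambda_t .$$
*A zero divisor can occur in a solve only if some such $B_t+\Delta B$ is singular.*

*Proof.* Transfer powers of 2 between $T$ and $U$, and between $a_r$ and $v_r$, so that $\|U\|_F$ and all $\|v_r\|$ lie in $[1/4,1]$. With $A=[a_1\cdots a_t]$ and $V=[v_1\cdots v_t]$, form the bordered matrix
$$M=\begin{bmatrix}T&0&A\\-I&U&0\\0&V^T&-I\end{bmatrix}.$$
Number the second block of rows and columns backwards, which makes $U$ lower triangular. The first $2m$ rows then have only the spikes of $T$ and those of the $t$ added columns. Maintain their factors $L$ and $G$ by Theorem 4.

Let $Z$ denote the last $t$ rows of $M$, and let $P$ consist of the last $t$ columns of $ZG$. As in the proof of Theorem 4, a vector $Ge_{2m+r}$ only acquires zero components when later columns are added. The same is true of the rows of $Z$. Thus a modification borders $P$ by one row and one column. These are found from one product each with $G$, $G^T$ and $Z$, and every entry has an error of $O(mu)$ times the norm of its row of $Z$.

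We keep an explicit factorization $\hat PG_P=L_P$ by rotations. To update it, apply the stored rotations to the new row and eliminate the new column by $t-1$ more. This takes $O(t^2)$ operations. It is the ordinary reduction of the final $\hat P$, one column at a time, and has row-wise backward error $O(tu)$ by the argument of Lemma A1.

Consequently, up to a perturbation which is negligible for $M$,
$$MG\begin{bmatrix}I&\\&G_P\end{bmatrix}=\begin{bmatrix}L&0\\ ZG\begin{bmatrix}I\\0\end{bmatrix}&L_P\end{bmatrix}.$$
Solving with the matrix on the right adds one level to the recursion of Section 3. At that level $Y_I=Z$, and we use ordinary substitution with $L_P$. The stated costs follow, and the proof of Theorem 2(b),(c) applies to $M$ with
$$\delta=O\big(m(k+t)^{1/2}(\log m)^{3/2}u\big).$$

It remains to return from $M$ to $B_t$. Put $C=[T\ \ A]$ and $H=\begin{bmatrix}U\\V^T\end{bmatrix}$, so that $B_t=CH$. Up to permutations, the system we solve is
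$$\begin{bmatrix}0&C\\H&-I\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix}.$$
The error bounds are row-wise, so for the analysis we may scale the first block row to make $\Lambda_t=1$. Then $\|C\|_F\le4$, $\|H\|\le(t+1)^{1/2}$ and $\|M\|_F=O(m^{1/2})$.

The residuals $r_1=C\hat y-f$ and $r_2=H\hat x-\hat y$ have norms at most $\gamma(\|\hat x\|+\|\hat y\|)$, where $\gamma=O(m^{1/2}\delta)\le1/2$. The bound on $r_2$ gives
$$\|\hat x\|+\|\hat y\|\le2(1+\|H\|)\|\hat x\|.\tag{5}$$
Therefore
$$\|B_t\hat x-f\|=\|r_1+Cr_2\|\le2\gamma(1+\|C\|)(1+\|H\|)\|\hat x\|=O(\delta_t)\|\hat x\|,$$
and a matrix $\Delta B$ of rank at most one accounts for this residual. The transposed system has the same form, with $(C,H)$ replaced by $(H^T,C^T)$.

Finally, a zero divisor means that a negligible perturbation of $M$ has a null vector $(x,y)\ne0$. The same argument applies with $f=0$, and (5) shows that $x\ne0$. □

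In the simplex method, $v_r$ is a unit vector and $a_r$ is the difference between the entering and leaving columns. If all columns are scaled to have norms in $[1/2,1]$, then $\Lambda_t\le\|T\|_F\|U\|_F+2t$. Rounding the differences contributes only $O(tu)$. With $U=I$ the backward error is thus bounded, relative to every column of the current basis, by $u$ times a polynomial in $m$, however ill-conditioned the earlier bases were. If $T$ and $U$ come from elimination, the backward error of that one factorization must be added.

## 5. A Lower Bound on the Density of the Orthogonal Factor

Theorem 3(c) gives $O(\varphi^{3/2}\log\varphi)$ rotations. We now ask whether about $\varphi$ would do.

Call a matrix *elementary* if it differs from the identity in at most one entry. For nonsingular $B$, let $\mu(B)$ be the least $\nu$ with the following property: for some ordering of the rows, the exact factor $Q$, normalized by $l_{ii}>0$, is a permutation matrix times $\nu$ elementary matrices.

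A rotation is a product of at most three elementary matrices. A Householder matrix whose vector has $r$ nonzeros is a product of $O(r)$ of them. The same is true of the special factors of $V$ used by Gill, Murray and Saunders, and passing from $V$ to $Q$ costs at most $m$ more. Thus a lower bound on $\mu$ applies to all these product forms, however they are computed.

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, whose sum it is. It has *border rank* at most $\nu$ if it is a limit of complex forms of rank at most $\nu$. We use the following standard facts; see Bürgisser, Clausen and Shokrollahi (1997).

- The forms of border rank at most $\nu$ are the common zeros of a set of polynomials.
- Border rank is subadditive, and is not increased by linear substitutions in the arguments or by limits.
- The form $\sum_{\alpha,\beta,r=1}^q x_{\alpha r}y_{\beta r}z_{\alpha\beta}$ has border rank at least $q^\omega$ (Bini's theorem), where $\omega$ is taken over $\mathbb C$.

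**THEOREM 6 (LOWER BOUND).** *For infinitely many $m$ there is a strictly diagonally dominant matrix $B$ of order $m$, with a symmetric pattern, for which $\varphi=O(m\log^3m)$ and*
$$\mu(B)\ge m^{\omega/2-o(1)}.$$

*Proof.* Let $q$ be large and $\rho=1/\log q$. Take the set $K$ of $4q$ indices and the $12q^2$ further indices, called *items*, of Lemma A3. The pattern consists of the diagonal, the block $K\times K$, and the positions $(p,\alpha)$ and $(\alpha,p)$ whenever $\alpha$ occurs in a pair belonging to item $p$. Eliminating the items first causes no fill-in. Thus $m=12q^2+4q$ and $\varphi=O(m\log^3m)$.

Let $\Omega$ be the set of matrices with this pattern which have positive diagonal and are strictly diagonally dominant by rows. Let $\nu$ be the largest value of $\mu$ on $\Omega$. By Lemma A4 there is an ordering in which, for every $B\in\Omega$, the form
$$\tau_B(x,y,Z)=\sum_{i<j}(x_iy_j-x_jy_i)(L^{-1}ZQ^T)_{ij}\tag{6}$$
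has border rank at most $\nu$. Here $Z$ ranges over matrices with the pattern. We are free to choose $B$ to suit this ordering.

Cut the ordering after half of the items. One side contains at least $2q$ indices of $K$. Choose disjoint sets $K',K''$ of $q$ indices from them. The other side contains $6q^2$ items. Reserve the first $2q^2$, and divide the rest into consecutive blocks
$$X_1<Y_1<X_2<\dots<X_q<Y_q$$
of $2q$ items each.

By Lemma A3, all but $\rho q$ indices of $K'$ can be assigned to distinct items of $X_r$, for each $r$. Write $\alpha(i)$ for the index assigned to item $i$. Assign indices $\beta(j)\in K''$ within each $Y_r$ in the same way. Restrict $x$ to the assigned items of the $X_r$, and $y$ to those of the $Y_r$. Below, $i$ and $j$ denote items of these two kinds, and $[\,\cdot\,]$ is 1 or 0 according as the enclosed statement is true or false. We take $B=I+\epsilon A$, with all unspecified entries of $A$ and $Z$ equal to zero.

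*Case 1: $K'$ and $K''$ precede the cut.* Set $A_{i,\alpha(i)}=A_{\beta(j),j}=1$, and $Z_{\alpha\beta}=z_{\alpha\beta}$ on $K'\times K''$. Expanding $LL^T=BB^T$ and $Q=L^{-1}B$ gives
$$(L^{-1})_{i\alpha}=-\epsilon[\alpha=\alpha(i)]+O(\epsilon^2),\qquad Q_{j\beta}=-\epsilon[\beta=\beta(j)]+O(\epsilon^2).$$
Here and in Case 2 the remainders refer to $\epsilon\to0$ with $q$ fixed.

*Case 2: $K'$ and $K''$ follow the cut.* Assign all but $\rho q^2$ pairs $(\alpha,\beta)\in K'\times K''$ to distinct reserved items $p(\alpha,\beta)$. Set
$$A_{p(\alpha,\beta),\alpha}=A_{i,\alpha(i)}=A_{j,\beta(j)}=1,\qquad Z_{p(\alpha,\beta),\beta}=z_{\alpha\beta},$$
and put $z_{\alpha\beta}=0$ for unassigned pairs. On the indices before the cut, $BB^T$ agrees with $I+\epsilon^2AA^T$. Hence
$$(L^{-1})_{i,p(\alpha,\beta)}=-\epsilon^2[\alpha=\alpha(i)]+O(\epsilon^4),\qquad Q_{j\beta}=\epsilon[\beta=\beta(j)]+O(\epsilon^3).$$

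In both cases $B$ is a direct sum of the block on $K''\cup Y_1\cup\dots\cup Y_q$ and the block on the remaining indices. So is $L$. The nonzero rows of $Z$ lie in the second block, so row $j$ of $L^{-1}Z$ vanishes. Terms $x_iy_j$ with $j<i$ therefore do not occur in (6).

Divide $\tau_B$ by $\epsilon^2$ in Case 1, or by $-\epsilon^3$ in Case 2, and let $\epsilon\to0$. The limit is
$$\sum_{i<j}x_iy_jz_{\alpha(i)\beta(j)}.$$
For $i\in X_r$ and $j\in Y_{r'}$, we have $i<j$ exactly when $r\le r'$. Multiply $x_i$ by $\epsilon^{-r}$ and $y_j$ by $\epsilon^{r'}$, and again let $\epsilon\to0$. Only the terms with $r=r'$ survive.

The result is the form of matrix multiplication of order $q$, with at most $\rho q^2$ variables removed from each argument. Its border rank is at most $\nu$. Lemma A5 gives $\nu\ge q^{\omega-o(1)}=m^{\omega/2-o(1)}$. □

A general bound $\mu(B)=O(\varphi^{\,c})$ would therefore give $\omega\le2c$. Any $c<3/2$ implies subcubic matrix multiplication, and any $c<9/8$ would improve the bound $\omega\le9/4$ of OpenAI (2026). If $\omega=2$, the theorem gives no separation.

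Differentiation was used by Bürgisser, Karpinski and Lickteig (1991) to show that *computing* an orthogonal basis is as hard as matrix multiplication. Theorem 6 concerns the *length* of the factorization, for matrices with sparse triangular factors and with a free choice of ordering. Lemma A5 is in the spirit of the partial matrix multiplication of Schönhage (1981).

## Appendix

Lemmas A1 and A2 are used in Sections 3 and 4, and the others in Section 5.

**LEMMA A1.** *If $nu$ is less than a suitable constant, the computed product of $G_I$ or $G_I^T$ with a vector $v$ has error $O(nu)\|v\|$. The same holds for the reduction of the row from which $G_i$ is generated.*

*Proof.* Generating or applying one rotation commits an error of $O(u)$ times the norm of the two components involved (Higham (2002), Lemmas 19.7 and 19.8). Following Gentleman (1975), we group the rotations into stages, placing $R_{ij}$ in stage $i+j$. Rotations which share an index occur in $G_I$ in strictly increasing stages. Executing them stage by stage therefore gives the same computed result. Rotations within a stage are disjoint, so a stage commits a relative error $O(u)$ in norm. There are fewer than $2n$ stages. □

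**LEMMA A2.** *In the graph of Section 3.2, every strongly connected set $C$ with $|C|\ge2$ contains a nonempty set $Z$ with $|Z|\le w+1$ such that each strong component of $C\setminus Z$ has at most $|C|/2$ vertices.*

*Proof.* Let $v$ be the least vertex for which $C\cap[1,v]$ has a strong component with more than $|C|/2$ vertices. This component contains $v$. Reversing all edges if necessary, suppose that row $v$ of the upper factor has at most $w$ off-diagonal positions.

Let $R$ be the set of vertices reachable from $v$ within $C\cap[1,v]$. Then $|R|>|C|/2$. An edge from $R$ to $C\setminus R$ ends at a vertex $j>v$ for which $(v,j)$ is a position of the upper factor. Let $Z$ consist of $v$ and these vertices $j$.

In $C\setminus Z$ no edge leaves $R\setminus\{v\}$. A strong component therefore lies either in $R\setminus\{v\}$ or outside $R$. In the first case the bound follows from the choice of $v$, and in the second from the size of $R$. □

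**LEMMA A3.** *Let $q$ be large, $\rho=1/\log q$ and $|K|=4q$. Each of $12q^2$ items can be given at most $\lceil\log^3q\rceil$ pairs from $K\times K$ so that the following hold.*

(a) *For any $q$ indices of $K$ and any $2q$ items, all but at most $\rho q$ of the indices can be assigned to distinct items, each index occurring in a pair of its item.*

(b) *For any $q^2$ pairs and any $2q^2$ items, all but at most $\rho q^2$ of the pairs can be assigned to distinct items which possess them.*

*Proof.* Draw all the pairs independently and uniformly. An item misses a given set of at least $\rho q^2$ pairs with probability at most $\exp(-\rho\log^3q/16)\le q^{-3}$. The probability that some $r$ items all miss the set is thus at most $(12/q)^r$.

Apply this with $r=q$ to the at most $2^{4q}$ sets $Y\times K$ with $|Y|\ge\rho q$. Apply it with $r=q^2$ to the at most $2^{16q^2}$ sets of at least $\rho q^2$ pairs. For large $q$ there is an outcome in which none of these events occurs.

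In (a), every set of at least $\rho q$ of the indices then has more than $q$ neighbours among the $2q$ items. Hence no set exceeds its neighbourhood in size by more than $\rho q$, and the deficiency form of Hall's theorem gives the assignment. The same argument proves (b). □

**LEMMA A4.** *Let $\Omega$ be as in Theorem 6, and suppose that $\mu\le\nu$ on $\Omega$. There is one ordering of the indices in which (6) has border rank at most $\nu$ for all $B\in\Omega$.*

*Proof.* Write an elementary matrix as $I+\lambda e_ie_j^T$. There are finitely many choices of the row ordering, the permutation matrix and the $\nu$ positions $(i,j)$. For each choice, the pairs $(B,\lambda)\in\Omega\times\mathbb R^\nu$ for which the product equals $Q$ form a semialgebraic set. The projections of these sets cover $\Omega$, so one has nonempty interior in the space of matrices with the pattern.

A semialgebraic projection has a semialgebraic section, and a semialgebraic function on an open set is continuously differentiable on a dense open subset (van den Dries (1998)). Thus, for one choice, $\lambda$ may be taken to be a differentiable function of $B$ on a nonempty open set.

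Let $\dot Q$ be the derivative of $Q$ in the direction $Z$. On that open set, the product rule expresses $\dot Q$ as a sum of $\nu$ matrices of rank at most one, independent of $Z$, with coefficients linear in $Z$. Hence $x^T\dot QQ^Ty$ has rank at most $\nu$ there. The coefficients of this form are analytic on the convex set $\Omega$. The polynomials defining border rank at most $\nu$ therefore vanish on it for every $B\in\Omega$.

Ordering the columns like the rows does not change $\dot QQ^T$. Differentiating $B=LQ$ gives
$$L^{-1}ZQ^T=L^{-1}\dot L+\dot QQ^T.$$
The first term on the right is lower triangular and the second is skew-symmetric. It follows that $x^T\dot QQ^Ty$ is the form (6). □

**LEMMA A5.** *Let $\rho=1/\log q$. Set at most $\rho q^2$ variables to zero in each argument of $\sum x_{\alpha r}y_{\beta r}z_{\alpha\beta}$. If the resulting form has border rank at most $\nu$, then $\nu\ge q^{\omega-o(1)}$.*

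*Proof.* Let $M(X,Y,Z)$ denote the full form restricted to sets $X,Y,Z$ of its variables, and suppose these sets are nonempty. Independent cyclic shifts of $\alpha$, $\beta$ and $r$ preserve the full form. A random shift sends any given variable to a removed one with probability at most $\rho$. For some shift, therefore, the fractions of $X$, $Y$ and $Z$ so lost have sum at most $3\rho$.

Let $X',Y',Z'$ be the surviving subsets. Then
$$M(X,Y,Z)=M(X',Y',Z')+M(X\setminus X',Y,Z)+M(X',Y\setminus Y',Z)+M(X',Y',Z\setminus Z').$$
The first term has border rank at most $\nu$. In each of the others, the product of the three set sizes is at most $3\rho|X||Y||Z|$.

Start with the full form, for which this product is $q^6$, and repeat the decomposition on the last three terms. All remaining terms vanish by depth $d=1+\lfloor6\log q/\log(1/(3\rho))\rfloor$. The full form is thus a sum of at most $3^d=q^{o(1)}$ forms of border rank at most $\nu$. Its own border rank is at least $q^\omega$. □
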